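\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,microtype,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{Secure Index Coding with Quantum Codewords: Existence and Codelength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study index coding in which classical messages are encoded into a quantum register that the receivers read in turn without disturbing it. We show that this changes which instances can be secured. For every $\epsilon>0$, there is an instance with $m$ binary messages that has a zero-error weakly-secure quantum code of at most $\epsilon m$ qubits, whereas every zero-error classical code, over any alphabet and with any random key, has length at least $(1-\epsilon)m$ and leaks a fraction at least $1-\epsilon$ of some protected message. Without an eavesdropper, quantum codes are shorter by a polynomial factor on some unicast instances. Finally, for an eavesdropper holding any $t$ messages, we determine exactly when the known maximum-distance-separable construction is optimal, allowing messages to be split into sub-symbols. The condition is the same for classical and quantum codes.
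\end{abstract}

\section{Introduction}
In index coding, one codeword serves many receivers, each of which knows some of the sender's messages and wants others~\cite{birkkol,baryossef}. In \textit{secure} index coding, an eavesdropper also obtains the codeword, together with one subset of the messages from a known collection. A \textit{weakly-secure} code tells it nothing about any single message outside that subset~\cite{dau}. Such a code need not exist.

Ong, Vellambi, Yeoh, Kliewer, and Yuan~\cite{ong} asked when secure codes exist, and whether a more capable encoder, one with a private random key, can secure more instances. They proved that it cannot if the code is linear, if the collection has one member, or if the collection consists of all subsets of a given size.

In this work, the encoder may prepare a quantum state, while the messages and the side information remain classical.\footnote{Here classical means non-quantum. In~\cite{ong} it means without security.} A quantum codeword cannot in general be copied. However, zero-error decoding leaves it intact, so the receivers can read one register in any order. The eavesdropper may take the whole register. Without side information, qubits store classical messages no more compactly than bits do~\cite{holevo}. We find that side information changes this almost as much as is possible.

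\subsection{Contributions of this paper and related work}
We make three contributions.

\subsubsection{Existence of secure index codes}
Our main result is Theorem~\ref{thm:main}. It gives instances with $m$ messages on which $\epsilon m$ qubits achieve zero error and exact weak security. On the same instances, every zero-error classical code is nearly as long as uncoded transmission and reveals nearly all of some protected message. The classical bounds also tolerate a small constant error probability. As the model of~\cite{ong} permits, a message may be wanted by several receivers or by none.

The underlying entropy phenomenon is known. Kaced~\cite{kaced} showed that the polymatroid dual of an inequality of Makarychev et al.~\cite{mmrv} fails for Shannon entropy. Csirmaz~\cite{csirmaz} and Kapre~\cite{kapre} applied this to secret sharing. Closest to our work, Sun~\cite{sun} gave a five-party quantum counterexample to a classical entropy inequality, and Fanizza~\cite{fanizza} showed that such violations need no entanglement. The states we use are familiar from the duality of channels~\cite{renes}. What we add is the passage from a small violation to exact codes, and its amplification to a nearly total gap in existence, length and leakage.

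\subsubsection{Quantum vs classical index coding}
On the way, we find unicast instances, with no eavesdropper, where quantum codes beat all classical codes by a factor $m^\alpha$ for some $\alpha>0$ (Theorem~\ref{thm:unicast}). Polynomial gaps were known between linear and non-linear classical codes~\cite{lubetzky,blasiak}, and entanglement was known to help in zero-error coding of specially correlated sources~\cite{briet}. We know of no earlier quantum advantage in index coding. We borrow the idea of encoding an entropy vector in a coding problem from~\cite{changrant,rouayheb}, and amplification by lexicographic products from Blasiak, Kleinberg, and Lubetzky~\cite{blasiak}.

\subsubsection{Optimal secure codelength}
Even when classical secure codes exist, they may need length $(1-\epsilon)m$ while a number of qubits depending only on $\epsilon$ suffices (Theorem~\ref{thm:constant}).

For an eavesdropper holding any $t$ messages, Ong et al.\ built secure codes from maximum-distance-separable (MDS) codes and gave a sufficient condition for their optimality. Theorem~\ref{thm:mds} gives a necessary and sufficient condition, with fractional lengths allowed. It also covers the case without security, where optimal codes for particular classes of graphs were found in~\cite{ongclass,yi}.

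\section{Problem Definition and Notation}
Logarithms are to base $2$, and $[m]=\{1,\dots,m\}$. For a set function $r$, write $r(\mc S|\mc T)=r(\mc S\cup\mc T)-r(\mc T)$. We often omit the braces around small sets.

The messages $\bs X=(X_1,\dots,X_m)$ are independent and uniform on $\mathbb F_q$. Receiver $i\in[n]$ knows $\bs X_{\mc K_i}$ and wants $X_{w_i}$, where $w_i\notin\mc K_i$. A receiver with several requests is treated as several receivers. The \textit{interfering set} of receiver $i$ is
\[
\mc B_i=[m]\setminus(\mc K_i\cup\{w_i\}).
\]
An instance is \textit{unicast} if $n=m$ and $w_i=i$ for all $i$. The eavesdropper knows $\bs X_{\mc A}$ for one $\mc A$ in a given collection $\mathfrak A$. It has \textit{$t$-level access} if $\mathfrak A$ consists of all sets of size $t$, where $0\le t<m$. Let $K_{\min}=\min_i|\mc K_i|$.

\begin{definition}[Classical code]
A classical code is a random variable $C=f(\bs X,Y)$ in a finite set $\mc C$, where the key $Y$ is independent of $\bs X$. Its \textit{length} is $\log_q|\mc C|$, and its \textit{defect} is
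\[
\delta=\max_i H(X_{w_i}|C,\bs X_{\mc K_i})/\log q.
\]
It is \textit{decodable} if $\delta=0$. It is \textit{secure} if it is decodable and
\begin{equation}\label{eq:secure}
H(X_j|C,\bs X_{\mc A})=\log q\quad\text{for all }\mc A\in\mathfrak A,\ j\notin\mc A.
\end{equation}
\end{definition}

This includes the deterministic and random codes of~\cite{ong}, whose lengths are integers. If every receiver errs with probability at most $P_e\le1/2$, Fano's inequality gives $\delta\le P_e+h_2(P_e)$, where $h_2$ is the binary entropy function.

\begin{definition}[Quantum code]
A quantum code assigns a density operator $\rho_{\bs x}$ on $\mathbb C^D$ to each $\bs x\in\mathbb F_q^m$. Its length is $\log_qD$.
\begin{itemize}[leftmargin=*]
\item It is \textit{decodable} if, for each $i$, the states $\rho_{\bs x}$ and $\rho_{\bs x'}$ have orthogonal supports whenever $\bs x_{\mc K_i}=\bs x'_{\mc K_i}$ and $x_{w_i}\ne x'_{w_i}$.
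\item It is \textit{secure} if it is decodable and, for all $\mc A\in\mathfrak A$ and $j\notin\mc A$, the state $\mathbb E[\rho_{\bs X}|\bs X_{\mc A}=\bs x_{\mc A},X_j=x_j]$ does not depend on $x_j$.
\end{itemize}
\end{definition}

The last condition is \eqref{eq:secure} for von Neumann entropy, with $C$ the register. Classical codes correspond to diagonal states.

\begin{remark}
In a decodable code, fix $\bs x_{\mc K_i}$ and group the states by the value of $x_{w_i}$. The groups span mutually orthogonal subspaces. The corresponding projective measurement returns $x_{w_i}$ with certainty and leaves $\rho_{\bs x}$ unchanged. So the receivers do not communicate with each other through the register, and they need no prior entanglement.
\end{remark}

\section{Fundamental Properties}
We first reduce the design of quantum codes to the design of a probability distribution.

\begin{definition}
A \textit{witness} for an instance is a random vector $\bs Z\in\{0,1\}^m$ such that, for each receiver $i$, the bit $Z_{w_i}$ is uniform and independent of $\bs Z_{\mc B_i}$. Its \textit{size} is the cardinality of its support.
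\end{definition}

\begin{lemma}\label{lem:phase}
A witness of size at most $2^\ell$ yields a decodable quantum code of length at most $\ell$ for $q=2$. The code is secure if, for all $\mc A\in\mathfrak A$ and $j\notin\mc A$, the bit $Z_j$ is a function of $\bs Z_{[m]\setminus(\mc A\cup\{j\})}$.
\end{lemma}

\begin{IEEEproof}
Let $P$ be the law of $\bs Z$. Encode $\bs x$ as the pure state
\[
|\psi_{\bs x}\rangle=\sum_{\bs z:P(\bs z)>0}\sqrt{P(\bs z)}\,(-1)^{\bs x\cdot\bs z}|\bs z\rangle .
\]

(Decoding) We have $\langle\psi_{\bs x'}|\psi_{\bs x}\rangle=\mathbb E(-1)^{(\bs x+\bs x')\cdot\bs Z}$. If $\bs x$ and $\bs x'$ agree on $\mc K_i$ and differ at $w_i$, the exponent is $Z_{w_i}$ plus a function of $\bs Z_{\mc B_i}$. The expectation is then zero.

(Security) The $(\bs z,\bs z')$ entry of $\rho_{\bs x}$ is $\sqrt{P(\bs z)P(\bs z')}(-1)^{\bs x\cdot(\bs z+\bs z')}$. Average over the messages outside $\mc A\cup\{j\}$. The entry vanishes unless $\bs z$ and $\bs z'$ agree outside $\mc A\cup\{j\}$. In that case $z_j=z'_j$, so the entry does not depend on $x_j$.
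\end{IEEEproof}

The next notion captures what classical codes can do.

\begin{definition}
A \textit{profile} on a finite set $\mc M$ is a non-decreasing set function of the form
\begin{equation}\label{eq:profile}
r(\mc S)=\sum_{j\in\mc S}a_j-H(\bs W_{\mc S}|\bs W_{\mc M\setminus\mc S},C),
\end{equation}
where the $a_j$ are real, and the $W_j$ and $C$ are finite-valued classical random variables. For $\beta\ge0$, an instance is \textit{$\beta$-hard} if every profile on $[m]$ satisfies
\[
r([m])\ge\beta\min_i r(w_i|\mc B_i).
\]
\end{definition}

The profile $r(\mc S)=|\mc S|$ shows that $\beta\le m$. For a set function $r$ on $[5]$, put $I_r(a;b|\mc F)=r(a|\mc F)-r(a|\mc F\cup\{b\})$ and
\begin{align*}
\Lambda(r)={}&I_r(1;2|45)+I_r(1;2|35)+I_r(3;4|125)\\
&+I_r(1;2|34)+I_r(1;5|34)+I_r(2;5|34)\\
&-I_r(1;2|345).
\end{align*}

\begin{lemma}\label{lem:profile}
Let $r$ be a profile on $\mc M$.
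\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $r$ is submodular and $r(\emptyset)=0$.
\item If $\mc F,\mc M_1,\dots,\mc M_k$ are disjoint subsets of $\mc M$, then $\mc S\mapsto r(\bigcup_{i\in\mc S}\mc M_i|\mc F)$ is a profile on $[k]$.
\item If $\mc M=[5]$, then $\Lambda(r)\ge0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For disjoint $\mc S$ and $\mc F$, the chain rule gives
\begin{equation}\label{eq:increment}
r(\mc S|\mc F)=\sum_{j\in\mc S}a_j-H(\bs W_{\mc S}|\bs W_{\mc M\setminus(\mc S\cup\mc F)},C).
\end{equation}
This is non-increasing in $\mc F$, which proves (a). For (b), use \eqref{eq:increment} with the variables $\bs W_{\mc M_i}$, and adjoin to $C$ all $W_j$ with $j$ outside $\mc F\cup\bigcup_i\mc M_i$. Monotonicity is inherited from $r$.

For (c), Makarychev et al.~\cite{mmrv} proved that any five finite-valued random variables, denoted by their indices, satisfy
\begin{align*}
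I(1;2)\le{}&I(1;2|3)+I(1;2|4)+I(3;4)\\
&+I(1;2|5)+I(1;5|2)+I(2;5|1).
\end{align*}
Apply this to $\bs W$ given each value of $C$, and average. By \eqref{eq:increment}, $I_r(a;b|\mc F)=I(W_a;W_b|\bs W_{\mc O},C)$, where $\mc O=[5]\setminus(\mc F\cup\{a,b\})$. The averaged inequality is therefore $\Lambda(r)\ge0$.
\end{IEEEproof}

Conditioning on the value of $C$ in part (c) is the one step of our classical converses that fails for a quantum register.

\begin{lemma}\label{lem:hard}
Let an instance be $\beta$-hard. Suppose that classical random variables $W_1,\dots,W_m,C$ satisfy $H(W_j|C)\le\mu$ for all $j$, and $H(W_{w_i}|\bs W_{\mc K_i},C)\le\nu$ for all $i$. Then
\[
H(\bs W|C)\le(m-\beta)\mu+\beta\nu .
\]
In particular, a classical code of defect $\delta$ has length at least $(1-\delta)\beta$.
\end{lemma}

\begin{IEEEproof}
Take $a_j=\mu$ in \eqref{eq:profile}. By \eqref{eq:increment}, $r$ is non-decreasing and $r(w_i|\mc B_i)\ge\mu-\nu$. Hence $m\mu-H(\bs W|C)\ge\beta(\mu-\nu)$. For the last claim, take $\bs W=\bs X$, $\mu=\log q$ and $\nu=\delta\log q$, and use $\log|\mc C|\ge I(\bs X;C)$.
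\end{IEEEproof}

Unlike a profile, an entropy function can have $\Lambda<0$.

\begin{example}[Kaced~\cite{kaced}]\label{ex:kaced}
Let $\xi_1,\xi_2,\xi_5$ be independent bits, with $\xi_1,\xi_2$ uniform and $\Pr(\xi_5=1)=1/4$. Put $\xi_3=\xi_5(1-\xi_1)\xi_2$, $\xi_4=\xi_5\xi_1(1-\xi_2)$, and $g(\mc S)=H(\bs\xi_{\mc S})$. Then
\begin{align*}
I_g(1;2|45)=I_g(1;2|35)&=\tfrac3{16}\big(\log3-\tfrac43\big),\\
I_g(1;2|34)&=\tfrac78\big(1-h_2(\tfrac47)\big),\\
I_g(1;2|345)&=\tfrac18,
\end{align*}
and the other three terms of $\Lambda(g)$ vanish. Thus
\[
\Lambda(g)=\frac18\log\frac{2^{10}3^6}{7^7}=\frac18\log\frac{746496}{823543}<0 .
\]
\end{example}

To obtain exact independence from this example, we need three elementary facts. The last is Walker's alias method~\cite{walker}.

\begin{lemma}\label{lem:couple}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If a law $P$ on $\{0,1\}^u$ satisfies $|2^uP(\bs z)-1|\le1/(u+1)$ for all $\bs z$, then a sample from $P$ can be made exactly uniform by randomly flipping at most one bit.
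\item Two laws with supports of sizes $a$ and $b$ have a coupling supported on at most $a+b$ pairs.
\item A law on at most $D$ points is the average of $D$ laws, each supported on at most two points.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Let $\bs e_i$ be the $i$th unit vector. Put $P_0=P$ and $P_i(\bs z)=(P_{i-1}(\bs z)+P_{i-1}(\bs z+\bs e_i))/2$, so that $P_u$ is uniform. The difference $f_i=P_{i-1}-P_i$ satisfies $f_i(\bs z+\bs e_i)=-f_i(\bs z)$ and $|f_i|\le2^{-u}/(u+1)$. For all $\bs z$ and $i$ simultaneously, move mass $\max\{f_i(\bs z),0\}$ from $\bs z$ to $\bs z+\bs e_i$. The mass leaving $\bs z$ is at most $2^{-u}u/(u+1)\le P(\bs z)$, and the resulting law is $P-\sum_if_i=P_u$.

(b) Realise both laws as step functions of one uniform variable on $[0,1]$, using one interval for each value.

(c) Scale the law to total mass $D$ on $D$ points, allowing zero masses. If $D>1$, a lightest point has mass $a\le1$, and some other point has mass at least $1$. Remove $a$ from the first and $1-a$ from the second. This splits off a two-point law and leaves mass $D-1$ on $D-1$ points. Now use induction.
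\end{IEEEproof}

\section{Quantum vs Classical Index Coding}
There is no eavesdropper in this section. We first obtain a strict gap, and then make it polynomial.

\begin{proposition}\label{prop:base}
There are an integer $\ell_1\ge2$, a real $\beta_1>\ell_1$, and a $\beta_1$-hard unicast instance $I_1$ that has a witness of size at most $2^{\ell_1}$.
\end{proposition}

\begin{IEEEproof}
Let $N$ be a large multiple of $16$. Let $\Omega$ be the set of sequences of $N$ outcomes of $\bs\xi$ whose empirical law is exactly that of Example~\ref{ex:kaced}. Draw $(\omega_1,\dots,\omega_5)$ uniformly from $\Omega$, where $\omega_i\in\{0,1\}^N$. Permutations of the $N$ positions act transitively on $\Omega$. So each $\omega_{\mc S}$ is uniform on its type class $\Omega_{\mc S}$, and
\[
L_{\mc S}\triangleq\log|\Omega_{\mc S}|=Ng(\mc S)+O(\log N).
\]
Below, $\mc S$ and $\mc T$ range over the $31$ non-empty subsets of $[5]$.

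(Uniform bits) Fix $\mc T$ and $i\in\mc T$, and let $\mc T'=\{j\in\mc T:j<i\}$. Given any value of $\omega_{\mc T'}$, the string $\omega_i$ is uniform on $D=|\Omega_{\mc T'\cup\{i\}}|/|\Omega_{\mc T'}|$ values, where $|\Omega_\emptyset|=1$. Put
\[
u_{\mc T,i}=\max\{0,\lfloor\log(D/N^6)\rfloor\}.
\]
There is a map $\phi_{\mc T,i}:\{0,1\}^N\to\{0,1\}^{u_{\mc T,i}}$ such that, given any value of $\omega_{\mc T'}$, every value of $\phi_{\mc T,i}(\omega_i)$ has probability within a factor $1\pm N^{-2}$ of $2^{-u_{\mc T,i}}$. This is trivial if $u_{\mc T,i}=0$. Otherwise, choose the map at random. Each of the at most $2^{5N}$ relevant counts is binomial with mean at least $N^6$. By the Chernoff bound, each is out of range with probability at most $2e^{-N^2/3}$, and a union bound applies.

The concatenation of the strings $\phi_{\mc T,i}(\omega_i)$, $i\in\mc T$, has length
\[
u_{\mc T}=\sum_{i\in\mc T}u_{\mc T,i}=L_{\mc T}+O(\log N),\qquad u_{\mc T}\le5N.
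\]
Its probabilities are within a factor $(1\pm N^{-2})^5$ of $2^{-u_{\mc T}}$. For large $N$, Lemma~\ref{lem:couple}(a) makes it exactly uniform by flipping at most one bit.

Introduce disjoint sets $\mc U_{\mc T,i}$ of $u_{\mc T,i}$ message indices, and put
\[
\mc U_{\mc T}=\bigcup_{i\in\mc T}\mc U_{\mc T,i},\qquad
\mc G_{\mc S}=\bigcup_{i\in\mc S}\bigcup_{\mc T\ni i}\mc U_{\mc T,i}.
\]
Let $\bs Z_{\mc U_{\mc T}}$ be the corrected string for $\mc T$, with its $i$th part on $\mc U_{\mc T,i}$. The vector $\bs Z_{\mc G_{\mc S}}$ is determined by $\omega_{\mc S}$ and the positions of the flips. It thus takes at most $\kappa|\Omega_{\mc S}|$ values, where $\kappa=(5N+1)^{31}$.

(Complementary bits) For each $\mc S$ in turn, introduce a set $\mc V_{\mc S}$ of $v_{\mc S}=\lfloor L_{[5]}-L_{\mc S}\rfloor$ new indices. Conditionally on each value of $\bs Z_{\mc G_{\mc S}}$, use Lemma~\ref{lem:couple}(b) to couple the entire vector built so far with a uniform string $\bs Z_{\mc V_{\mc S}}$. Then $\bs Z_{\mc V_{\mc S}}$ is uniform and independent of $\bs Z_{\mc G_{\mc S}}$. The support grows by at most $\kappa|\Omega_{\mc S}|2^{v_{\mc S}}\le\kappa|\Omega|$ points. So the final vector $\bs Z$ takes at most $2^{\ell_1}$ values, where
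\[
\ell_1=\lceil\log(32\kappa|\Omega|)\rceil=L_{[5]}+O(\log N).
\]

(Instance) The messages of $I_1$ are the indices introduced above, say $m_1$ in all. The receiver wanting $j\in\mc U_{\mc T}$ has interfering set $\mc U_{\mc T}\setminus\{j\}$. The receiver wanting $j\in\mc V_{\mc S}$ has interfering set $(\mc G_{\mc S}\cup\mc V_{\mc S})\setminus\{j\}$. By construction, $\bs Z$ is a witness.

(Hardness) Let $r$ be a profile on $[m_1]$, and let $\theta=\min_jr(j|\mc B_j)$. The chain rule and submodularity give $r(\mc U_{\mc S})\ge\theta u_{\mc S}$ and $r(\mc V_{\mc S}|\mc G_{\mc S})\ge\theta v_{\mc S}$. Since $\mc U_{\mc S}\subseteq\mc G_{\mc S}$ and $r$ is non-decreasing,
\begin{equation}\label{eq:sandwich}
\theta u_{\mc S}\le r(\mc G_{\mc S})\le r([m_1])-\theta v_{\mc S}.
\end{equation}
Write $\Lambda(f)=\sum_{\mc S}c_{\mc S}f(\mc S)$, and let $c_+>0$ be the sum of the positive coefficients. By Lemma~\ref{lem:profile}(b) and (c), $\sum_{\mc S}c_{\mc S}r(\mc G_{\mc S})\ge0$. Insert the upper bound in \eqref{eq:sandwich} where $c_{\mc S}>0$, and the lower bound where $c_{\mc S}<0$. This gives $r([m_1])\ge\beta_1\theta$, with
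\begin{align*}
\beta_1&=\frac1{c_+}\Big(\sum_{c_{\mc S}>0}c_{\mc S}v_{\mc S}-\sum_{c_{\mc S}<0}c_{\mc S}u_{\mc S}\Big)\\
&=L_{[5]}-N\Lambda(g)/c_++O(\log N).
\end{align*}
As $\Lambda(g)<0$, we have $\beta_1>\ell_1$ for large $N$.
\end{IEEEproof}

\begin{theorem}\label{thm:unicast}
For every $k\ge1$, there is a $\beta_1^k$-hard unicast instance $I_k$ with $m=m_1^k$ messages and a witness of size at most $2^{\ell_k}$, where $\ell_k$ is an integer with $\ell_1^k\le\ell_k\le(1+m_1)\ell_1^k$.

Consequently, for some $\alpha>0$ and all large $k$, the instance $I_k$ has a decodable quantum code of length at most $\ell_k$ for $q=2$, while every decodable classical code, for every $q$, has length at least $m^\alpha\ell_k$.
\end{theorem}

\begin{IEEEproof}
We use induction on $k$. Let $I_1$ have interfering sets $\mc B_i$. Let $I_{k-1}$ have message set $\mc M$ and interfering sets $\mc B'_j$. The message set of $I_k$ is $[m_1]\times\mc M$, and the receiver wanting $(i,j)$ has interfering set
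\[
(\mc B_i\times\mc M)\cup(\{i\}\times\mc B'_j).
\]

(Hardness) Let $r$ be a profile, and let $\theta$ be the least increment of a wanted message over its interfering set. For each $i$, apply the hardness of $I_{k-1}$ to the profile $\mc S\mapsto r(\{i\}\times\mc S|\mc B_i\times\mc M)$. This gives
\[
r(\{i\}\times\mc M|\mc B_i\times\mc M)\ge\beta_1^{k-1}\theta .
\]
The hardness of $I_1$, applied to the profile $\mc S\mapsto r(\mc S\times\mc M)$, now gives $r([m_1]\times\mc M)\ge\beta_1^k\theta$.

(Witness) By Lemma~\ref{lem:couple}(c), the law of the witness for $I_{k-1}$ is the average of laws $P_\sigma$, $\sigma\in\{0,1\}^{\ell_{k-1}}$, each on at most two points. Take $\ell_{k-1}$ independent copies of the witness for $I_1$, and let $\sigma_i$ be the string of their $i$th bits. Given these strings, draw the blocks $\bs Z_{\{i\}\times\mc M}$ independently, block $i$ from $P_{\sigma_i}$.

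The string $\sigma_i$ is uniform and independent of $\sigma_{\mc B_i}$. Hence block $i$ is a witness for $I_{k-1}$, and it is independent of the blocks indexed by $\mc B_i$ taken together. So $\bs Z$ is a witness for $I_k$. Its size is at most $2^{\ell_k}$, where $\ell_k=\ell_1\ell_{k-1}+m_1$. Since $\ell_1\ge2$, we have $\ell_k+m_1\le\ell_1(\ell_{k-1}+m_1)$, and the bounds on $\ell_k$ follow.

The last claim follows from Lemmas~\ref{lem:phase} and~\ref{lem:hard}, for any positive $\alpha<\log(\beta_1/\ell_1)/\log m_1$.
\end{IEEEproof}

\section{Existence of Secure Index Codes}
In Theorem~\ref{thm:unicast}, the classical lower bound may be a small fraction of $m$. A second product raises it to nearly $m$ while keeping the quantum length small, in the spirit of series--parallel amplification~\cite{moore}. We then secure the quantum code by using unwanted messages as keys, as in~\cite[Example~1]{ong}.

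\begin{theorem}\label{thm:main}
Let $0<\epsilon<1$ and $t\ge0$. There is an instance whose $m$ messages are partitioned into sets $\mc M$ and $\mc P$, with $4t<|\mc P|\le\epsilon|\mc M|$ and
\[
\mathfrak A=\{\mc A\subseteq[m]:|\mc A\cap\mc P|<|\mc P|/4\},
\]
for which the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For $q=2$, there is a secure quantum code of length at most $\epsilon m$.
\item For every $q$, every classical code of defect $\delta$ satisfies
\begin{equation}\label{eq:main}
H(\bs X|C)\le(\epsilon+\delta)|\mc M|\log q.
\end{equation}
Its length is at least $(1-\epsilon-\delta)m$, and there are $\mc A\in\mathfrak A$ and $j\notin\mc A$ with $H(X_j|C,\bs X_{\mc A})\le(\epsilon+\delta)\log q$.
\end{enumerate}
In particular, the instance has no secure classical code.
\end{theorem}

\begin{IEEEproof}
(Instance) Choose $k$ in Theorem~\ref{thm:unicast} so that $\ell_k>t$ and
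\begin{equation}\label{eq:choice}
16\big(1+\ln(2/\epsilon)\big)\ell_k\le\epsilon\beta_1^k.
\end{equation}
Put $s=m_1^k$, $b=\beta_1^k/s\in(0,1]$, and $d=\lceil b^{-1}\ln(2/\epsilon)\rceil$. Let $\mc M$ be the grid $[s]^d$. On each of its $ds^{d-1}$ axis-parallel lines, identified with $[s]$ by the varying coordinate, place a copy of the receivers of $I_k$. These receivers know no grid message off their own line.

Put $\ell=ds^{d-1}\ell_k$. Add a set $\mc P$ of $8\ell$ messages that all receivers know and none wants. Since $db\le1+\ln(2/\epsilon)$, \eqref{eq:choice} gives
\begin{equation}\label{eq:keys}
4t<|\mc P|=8db\,(\ell_k/\beta_1^k)|\mc M|\le\epsilon|\mc M|/2 .
\end{equation}

(Converse) Let $C'=(C,\bs X_{\mc P})$. For $0\le e\le d$, an \textit{$e$-box} is a subset of the grid obtained by fixing the last $d-e$ coordinates. We claim that every $e$-box $\mc E$ satisfies
\begin{equation}\label{eq:box}
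H(\bs X_{\mc E}|C')\le s^e\big((1-b)^e+\delta\big)\log q.
\end{equation}
This is clear for $e=0$. For $e\ge1$, split $\mc E$ by its $e$th coordinate into $s$ boxes of dimension $e-1$. Let $W_1,\dots,W_s$ be their message vectors. By induction,
\[
H(W_i|C')\le\mu\triangleq s^{e-1}\big((1-b)^{e-1}+\delta\big)\log q .
\]
Let $\mc K_i\subseteq[s]$ be the side-information set of receiver $i$ in $I_k$. Each of the $s^{e-1}$ messages in $W_i$ is wanted by a receiver on a line in direction $e$, whose side information lies in $(\bs W_{\mc K_i},\bs X_{\mc P})$. Thus
\[
H(W_i|\bs W_{\mc K_i},C')\le\nu\triangleq s^{e-1}\delta\log q .
\]
Lemma~\ref{lem:hard} bounds $H(\bs X_{\mc E}|C')$ by $s((1-b)\mu+b\nu)$, which is the right side of \eqref{eq:box}.

Now take $e=d$, and note that $(1-b)^d\le\epsilon/2$. Adding $H(\bs X_{\mc P})$ and using \eqref{eq:keys} proves \eqref{eq:main}. The length bound follows from $\log|\mc C|\ge I(\bs X;C)$. Next, expand $H(\bs X_{\mc M}|C)$ by the chain rule. One of its $|\mc M|$ terms is at most $(\epsilon+\delta)\log q$. That term has the form $H(X_j|C,\bs X_{\mc A})$ with $j\notin\mc A\subseteq\mc M$, so $\mc A\in\mathfrak A$. This proves (b).

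(Decoding) Take an independent witness for $I_k$ on each line, and extend it by zeros to $\mc M$. Let $\bs Z_{\mc M}$ be the sum of these vectors modulo $2$. It takes at most $2^\ell$ values. Fix a line and condition on the vectors of all other lines. Then $\bs Z_{\mc M}$ is constant off the line, and on the line it is a translate of a witness for $I_k$. So the witness condition holds for every receiver on that line.

By the Gilbert bound, there is a binary code of length $8\ell$ and minimum distance greater than $2\ell$, with at least $2^{8\ell(1-h_2(1/4))}\ge2^\ell$ words. Map the support of $\bs Z_{\mc M}$ injectively into this code, and let $\bs Z_{\mc P}$ be the image of $\bs Z_{\mc M}$. No interfering set meets $\mc P$. Hence $\bs Z=(\bs Z_{\mc M},\bs Z_{\mc P})$ is a witness of size at most $2^\ell$, and $\ell\le\epsilon m$.

(Security) Let $\mc A\in\mathfrak A$ and $j\notin\mc A$. At most $2\ell$ indices of $\mc P$ lie in $\mc A\cup\{j\}$. The remaining coordinates of $\bs Z_{\mc P}$ therefore determine all of $\bs Z$, including $Z_j$. Lemma~\ref{lem:phase} now gives (a).
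\end{IEEEproof}

For $t$-level access, Ong et al.~\cite[Theorem~1]{ong} showed that secure classical codes exist if and only if $t<K_{\min}$. Their MDS construction has length $m-K_{\min}$ over a large enough field. Quantum codes obey the same threshold, since an eavesdropper holding $\bs X_{\mc K_i}$ can perform the measurement of receiver $i$. The lengths, however, can be very different.

\begin{corollary}\label{cor:t}
For every $t\ge0$ and $0<\epsilon<1$, there is an instance with $t$-level access and $t<K_{\min}$ that has a secure quantum code of length at most $\epsilon m$, while all its decodable classical codes have length at least $(1-\epsilon)m$.
\end{corollary}

\begin{IEEEproof}
In Theorem~\ref{thm:main}, $\mathfrak A$ contains all sets of size $t$, and $K_{\min}\ge|\mc P|>t$.
\end{IEEEproof}

\section{Optimality of Secure Index Codes}

\subsection{Constant vs linear codelength}
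Security can also enlarge the ratio $m^\alpha$ of Theorem~\ref{thm:unicast} to order $m$.

\begin{theorem}\label{thm:constant}
For every $0<\epsilon<1$, there are a constant $L$ and instances with arbitrarily large $m$ with the following properties. A secure quantum code of length at most $L$ exists for $q=2$. Secure classical codes exist for every $q$, but all have length at least $(1-\epsilon)m$.
\end{theorem}

\begin{IEEEproof}
Start from Theorem~\ref{thm:main} with parameters $\eta=\epsilon/2$ and $t=0$. For each $a\in[R]$, add a set $\mc Q_a$ of $|\mc M|+1$ unwanted messages, denoted $X_{a,*}$ and $X_{a,j}$ for $j\in\mc M$. Replace every receiver by $R$ copies, of which the $a$th also knows $\bs X_{\mc Q_a}$. Let $\mathfrak A$ consist of all subsets of $\mc M$.

(Constructions) Extend the witness by zeros on the new indices. By Lemma~\ref{lem:phase}, the quantum code remains secure, and its length does not depend on $R$. For a classical code, send $X_j+X_{a,j}+X_{a,*}$ for all $a\in[R]$ and $j\in\mc M$. Every receiver can decode. The codeword is uniform given $\bs X_{\mc M\cup\mc P}$ and any one new message, so the code is secure.

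(Converse) Let $C$ be a secure classical code. By \eqref{eq:secure} and the chain rule, $H(\bs X_{\mc M}|C)=|\mc M|\log q$. For each $a$, the pair $(C,\bs X_{\mc Q_a})$ is a decodable classical code for the original instance, with the new messages as part of its key. So \eqref{eq:main} and the independence of the messages give
\[
I(\bs X_{\mc Q_a};C|\bs X_{\mc M})\ge I(\bs X_{\mc Q_a};\bs X_{\mc M}|C)\ge(1-\eta)|\mc M|\log q.
\]
The vectors $\bs X_{\mc Q_a}$ are independent given $\bs X_{\mc M}$, so the left sides sum to at most $H(C)$. The length is therefore at least $R(1-\eta)|\mc M|$. As $R\to\infty$, the ratio of this bound to $m$ tends to $(1-\eta)|\mc M|/(|\mc M|+1)$. Since $\eta|\mc M|\ge|\mc P|\ge1$, the limit is at least $(1-\eta)^2>1-\epsilon$.
\end{IEEEproof}

\subsection{Eavesdroppers with $t$-level access}
In Corollary~\ref{cor:t}, the MDS length is nearly optimal for classical codes and far from optimal for quantum codes. We now show that \textit{exact} optimality behaves differently.

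Write $K=K_{\min}$. Call $\mc F\subseteq[m]$ \textit{closed} if $\mc K_i\subseteq\mc F$ implies $w_i\in\mc F$. The \textit{closure} of a set is its smallest closed superset. Form a family $\mathfrak F$ as follows.
\begin{enumerate}[leftmargin=*]
\item Start with the closures of the sets $\mc K_i$ of size $K$.
\item If $t=K-1$, then, as long as two distinct members share at least $K$ elements, replace them by the closure of their union.
\end{enumerate}
This takes polynomial time, and $1\le|\mathfrak F|\le n$.

\begin{theorem}\label{thm:mds}
Consider an instance with $t$-level access and $t<K$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $[m]\in\mathfrak F$, every secure code, classical or quantum, has length at least $m-K$.
\item Otherwise, for some $q$, there is a deterministic secure classical code of length $m-K-1/|\mathfrak F|$, linear over a subfield of $\mathbb F_q$.
\end{enumerate}
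Without an eavesdropper, and for $K\ge1$, the same holds for decodable codes when step~2 is omitted.
\end{theorem}

\begin{IEEEproof}
(Converse) Let $h(\mc S)=H(\bs X_{\mc S}|C)/\log q$. We use standard properties of classical--quantum states~\cite{wilde}: $h$ is non-decreasing and submodular, $h(\mc S)\le|\mc S|$, and the length is at least $I(\bs X;C)/\log q=m-h([m])$.

Decodability gives $h(w_i|\mc K_i)=0$, so taking a closure does not change $h$. Thus $h(\mc F)\le K$ for every member after step~1. If $t=K-1$, security and the chain rule give $h(\mc S)=K$ whenever $|\mc S|=K$. For two members merged in step~2,
\[
h(\mc F\cup\mc F')\le h(\mc F)+h(\mc F')-h(\mc F\cap\mc F')\le K.
\]
Hence $h(\mc F)\le K$ throughout, which proves (a).

(Construction) Let $\mathfrak F=\{\mc F_1,\dots,\mc F_p\}$, with no member equal to $[m]$. Form a $(Kp+1)\times mp$ matrix $\mathbb G$ with a block of $p$ columns for each message. For $a\in[p]$, set row $a$ to zero on the blocks indexed by $\mc F_a$. Let all other entries be distinct indeterminates. For non-empty $\mc S$, let $c(\mc S)$ be the number of members of $\mathfrak F$ containing $\mc S$, and let $\mathbb G_{\mc S}$ consist of the blocks indexed by $\mc S$. We claim that
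\begin{equation}\label{eq:rank}
\operatorname{rank}\mathbb G_{\mc S}=\min\{p|\mc S|,\ Kp+1-c(\mc S)\}.
\end{equation}

By K\H{o}nig's theorem, the rank is the least number of rows and columns covering all indeterminates of $\mathbb G_{\mc S}$. The two terms in \eqref{eq:rank} count all columns and all non-zero rows. Any other minimal cover uses the columns of the blocks in $\mc S\setminus\mc T$ and the non-zero rows of $\mathbb G_{\mc T}$, for some $\emptyset\ne\mc T\subsetneq\mc S$. Its size is at least $p+Kp+1-c(\mc T)\ge Kp+1$. This proves \eqref{eq:rank}.

Over a large enough finite field $\mathbb F$, we can assign values to the indeterminates that preserve all these ranks. Take $q=|\mathbb F|^p$, and regard $\bs X$ as a vector in $\mathbb F^{mp}$. Let $C$ be its coset modulo the row space of $\mathbb G$. Then $h(\mc S)=\operatorname{rank}\mathbb G_{\mc S}/p$. Since $m>K$ and $c([m])=0$, the length is $m-K-1/p$.

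(Decoding) For every receiver, either $|\mc K_i|>K$ or $c(\mc K_i)\ge1$. So the second term attains the minimum in \eqref{eq:rank} for $\mc S=\mc K_i$. The members of $\mathfrak F$ are closed, so $c(\mc K_i\cup\{w_i\})=c(\mc K_i)$. Therefore $h(w_i|\mc K_i)=0$.

(Security) Let $|\mc S|=t+1$. If $t\le K-2$, use $c(\mc S)\le p$. If $t=K-1$, step~2 ensures $c(\mc S)\le1$. In both cases \eqref{eq:rank} gives $h(\mc S)=t+1$, which implies \eqref{eq:secure}.

Without an eavesdropper, omit the merging argument and the last paragraph.
\end{IEEEproof}

\begin{remark}
The sufficient condition in~\cite[Proposition~3]{ong} is that some least-informed receiver wants every message it lacks. For $t\le K-2$, Theorem~\ref{thm:mds} shows that this condition becomes necessary once the receiver is credited with everything it can decode by imitating other receivers.
\end{remark}

\begin{remark}
Our separating instances are very large, and the exponent $\alpha$ that we obtain is small. We have not shown that the gaps of Theorems~\ref{thm:main} and~\ref{thm:constant} occur for unicast instances, or that any gap remains if every receiver must be given its own copy of the codeword.
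\end{remark}

\end{document}
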